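\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wt}{\mathcal W_2}
\newcommand{\cC}{\mathfrak C}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tr}{Tr}

\title{Temperature-uniform convergence of preconditioned Langevin sampling
in path integral molecular dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the preconditioned mass-modified Langevin dynamics of Lu, Lu and
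Zhou for ring polymers, together with its continuum limit. The potential is
a Lipschitz perturbation, of any size, of a strongly convex function, and it
has a bounded Hessian. We prove exponential convergence in the
$2$-Wasserstein distance from every initial law with a second moment. The
rate and the prefactor are uniform in the temperature, in the physical
dimension and in the number of beads, as long as the bead spacing is
bounded. For nonconvex potentials, the rate previously known to be uniform
in the number of beads was exponentially small in the inverse temperature.
Our bound on the relaxation time follows the Arrhenius law at high
temperature and saturates at the exponential of a tunnelling action. A
double well shows that its exponent has the right order at every
temperature. The main step is a log-Sobolev inequality for the ring polymer
that is uniform in its length.
\end{abstract}

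\section{Introduction}

Quantum effects of the nuclei, such as zero point motion and tunnelling,
matter most at low temperature. They are usually included in a thermal average
\[
\langle\widehat A\rangle
=\frac{\Tr[e^{-\beta\widehat H}A(\widehat q)]}{\Tr[e^{-\beta\widehat H}]},
\qquad \widehat H=\frac{\widehat p^{\,2}}2+V(\widehat q),
\]
through the imaginary time path integral. The particle in $\R^d$ is replaced
by a ring polymer with $N$ beads, which path integral molecular dynamics
(PIMD) samples with a thermostat. As $N\to\infty$ the polymer becomes a
random loop of length $\beta$. Cooling makes the loop longer and calls for
more beads, so a sampler has to be controlled as both $N$ and $\beta$ grow.

Lu, Lu and Zhou \cite{LLZ} removed the stiffness due to large $N$ by a
preconditioned mass-modified Langevin dynamics, which is related to the
function space sampler of \cite{OPPS}. For a harmonic potential and zero
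initial condition, they proved that its continuum limit converges
exponentially in the Wasserstein distance $\Wt$. They left general
potentials open. At fixed temperature, dimension-free mixing results for
preconditioned Hamiltonian Monte Carlo were obtained in \cite{BE,GM}.

The closest earlier result is due to Ye and Zhou \cite[Theorem 3.2]{YZ}.
They assume that $V-\frac\alpha2|q|^2$ is a convex function plus a function
bounded by $M_1$, and that its Hessian is bounded by $M_2$. For finite $N$
and unit friction, they show that a sum of entropy and Fisher information
decays like $e^{-2\lambda_{\rm YZ}t}$, where
\begin{equation}\label{eq:YZ}
\lambda_{\rm YZ}=\frac{\alpha^2}{3M_2^2+5\alpha^2}\,e^{-4\beta M_1}.
\end{equation}
This rate is independent of $N$ but exponentially small at low temperature.
Also, an entropy estimate does not apply directly to the setting of
\cite{LLZ}. Already in the harmonic case, the continuum dynamics started at
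a point has a law that is singular to the equilibrium at all times. The
recent quantitative hypocoercivity theorems \cite{CLW,Lu26,LL26} take a
functional inequality for the Gibbs measure as a hypothesis, so they do not
settle the dependence on $\beta$.

In this work we show that the convergence does not deteriorate as
$\beta\to\infty$. Suppose that $V$ has a bounded Hessian and is the sum of a
function with Hessian at least $\omega^2$ and a $G$-Lipschitz function. This
includes the potentials of \cite{YZ}. Let $P_t$ be the semigroup of the
dynamics and $\Pi$ its equilibrium. For all $N\ge\omega\beta$, including
$N=\infty$, and all initial laws $\nu$, Theorem~\ref{thm:main} gives
\[
\Wt(\nu P_t,\Pi)\lesssim e^{C\Theta}e^{-\lambda t}\,\Wt(\nu,\Pi),\qquad
\lambda\gtrsim e^{-C\Theta},\qquad
\Theta=\frac{G^2}{\omega^2}\min\Bigl\{\beta,\frac1\omega\Bigr\}.
\]
Here $C$ is universal, and the implied constants do not depend on $\beta$,
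$N$, $d$ or $G$. Since $\Theta\le G^2/\omega^3$, the estimate is uniform in
the temperature. Theorem~\ref{thm:lower} shows that a relaxation time
$e^{c\Theta}$ does occur.

The proof rests on a log-Sobolev inequality for the ring polymer. For
one-dimensional lattices of scalar spins with a fixed spacing, such
inequalities are known to hold uniformly in the volume \cite{Z,MN}. For the
scalar quartic field, correlation inequalities give bounds in terms of the
susceptibility that survive the continuum limit \cite{BD}. Here we need a
constant that is uniform in the length, the spacing and the dimension at
once, and that is only exponential in $\Theta$. We obtain it from a coupling
of two polymers that stay a bounded distance apart until they merge. We then
turn one polymer into the other one bead at a time, an idea taken from the
method of canonical paths \cite{Ma}. We also use the covariance
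representation of \cite{HS}, the martingale decomposition of \cite{LY}, and
the criterion and two-scale argument of \cite{OR}. For the dynamics we use
the derivative formula of Guillin and Wang \cite{GW}; see \cite{GMo} for the
passage from entropy to $\Wt$ in finite dimensions. Singular initial laws
are handled by subtracting a decaying linear flow, in the spirit of
asymptotic coupling \cite{HMS}.

The paper is organized as follows. Section~\ref{sec:setting} introduces the
measures, the dynamics and the assumptions. Section~\ref{sec:lsi} proves the
log-Sobolev inequality. Section~\ref{sec:conv} proves the convergence
theorem and the lower bound. The standard inequalities that we use and the
limit $N\to\infty$ are treated in the appendices.

\section{The ring polymer and its sampling dynamics}\label{sec:setting}

\subsection{Gibbs measures for the thermal average}

For finite $N$, let $\eps=\beta/N$ and $E_N=(\R^d)^N$, with indices taken
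modulo $N$. We set
\[
\langle q,q'\rangle=\eps\sum_iq_i\cdot q_i',\qquad
(Lq)_i=\frac{2q_i-q_{i-1}-q_{i+1}}{\eps^2}.
\]
For $N=\infty$, let $E_\infty=L^2([0,\beta];\R^d)$ and
$L=-\partial_{\tau\tau}$ with periodic boundary conditions. In both cases
$\|\cdot\|$ denotes the norm of $E_N$ or of $E_N\times E_N$, and $\Wt$ is
the associated Wasserstein distance. For $a>0$ put $\cC^a=(L+a)^{-1}$ and
$U^a(x)=V(x)-\frac a2|x|^2$. The ring polymer measure is
\[
\mu_N(\mathrm dq)\propto e^{-S_N(q)}\ud q,\qquad
S_N(q)=\sum_i\Bigl[\frac{|q_{i+1}-q_i|^2}{2\eps}+\eps V(q_i)\Bigr].
\]
Its continuum limit is
\begin{equation}\label{eq:mu}
\mu_\infty(\mathrm dq)\propto
\exp\Bigl(-\int_0^\beta U^a(q(\tau))\ud\tau\Bigr)\,
\mathcal N(0,\cC^a)(\mathrm dq),
\end{equation}
which does not depend on $a$. The same formula gives $\mu_N$ if we identify
$E_N$ with the step functions on $N$ equal intervals. The thermal average
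$\langle\widehat A\rangle$ is the mean of
$\bar A(q)=\beta^{-1}\int_0^\beta A(q(\tau))\ud\tau$ under $\mu_\infty$.

\subsection{Preconditioned underdamped Langevin sampling}

Fix $\alpha,\gamma>0$. For finite or infinite $N$, the dynamics of
\cite{LLZ} is
\begin{equation}\tag{pmmLang}\label{eq:pmm}
\begin{aligned}
\mathrm dq&=v\ud t,\\
\mathrm dv&=-q\ud t-\cC^\alpha\nabla U^\alpha(q)\ud t-\gamma v\ud t
+\sqrt{2\gamma\cC^\alpha}\ud w.
\end{aligned}
\end{equation}
Here $\nabla U^\alpha$ acts pointwise, and $w$ is a standard Wiener process
in $E_N$, cylindrical if $N=\infty$. We write $P_t$ for the semigroup and
$\Pi=\mu_N\otimes\mathcal N(0,\cC^\alpha)$ for the equilibrium measure.

\subsection{Assumptions on the potential}

We call $\Phi$ \emph{$m$-convex} if $\Phi-\frac m2|\cdot|^2$ is convex.
Matrices carry the operator norm. We take $V\in C^2(\R^d)$ and use two
conditions.
\begin{itemize}
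\item[(V1)] $V=V_0+V_1$, where $V_0$ is $\omega^2$-convex for some
$\omega>0$ and $V_1$ is $G$-Lipschitz.
\item[(V2)] $|\nabla^2U^\alpha|\le\Lambda$ on $\R^d$.
\end{itemize}
Condition (V1) holds whenever $\nabla^2V\ge\omega^2$ outside a ball: take
$V_1=-k\sqrt{1+|x|^2}$ with $k$ large. Under the hypotheses of
\eqref{eq:YZ}, both conditions hold with
\begin{equation}\label{eq:YZpar}
\omega^2=\alpha,\qquad\Lambda=M_2,\qquad G^2=4M_1M_2.
\end{equation}
Indeed, the bounded part $V_1$ satisfies $\nabla^2V_1\le M_2$. Taylor's
formula at $x-\nabla V_1(x)/M_2$ then gives
$|\nabla V_1(x)|^2/(2M_2)\le2M_1$.

The parameter that governs our estimates is
\[
\Theta=\frac{G^2}{\omega^2}\min\Bigl\{\beta,\frac1\omega\Bigr\}.
\]
To interpret it, consider the double well $\frac12\omega^2x^2-G|x|$. Its
barrier height is $G^2/(2\omega^2)$, and the tunnelling action between its
minima is $G^2/\omega^3$. So $\Theta$ has the order of the Arrhenius
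exponent for $\beta\omega\le1$, and it equals the tunnelling action for
$\beta\omega\ge1$.

Throughout, $C$ denotes a universal constant that may change from line to line.

\section{Bridge analysis and the log-Sobolev inequality}\label{sec:lsi}

A probability measure on a Euclidean space satisfies PI$(c)$, respectively
LSI$(c)$, if
\[
\Var F\le c\,\E|\nabla F|^2,\qquad\text{respectively}\qquad
\Ent F\le\frac c2\,\E\frac{|\nabla F|^2}F\quad(F>0),
\]
where $\Ent F=\E[F\log F]-\E F\log\E F$. It suffices to test smooth bounded
functions with bounded gradient, bounded away from zero in the second case.
The facts labelled (A1)--(A5) are stated in Appendix~\ref{app:facts}.

In this section we assume (V1) and $\omega\beta\le N<\infty$. Until the
statement of Theorem~\ref{thm:lsi}, we also assume that $\omega=1$, so that
$\eps\le1$, and that $V_0,V_1$ are smooth. The letter $M$ denotes a quantity
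of the form $\exp(C(1+G^2))$, which may increase from line to line.

We write $\partial_i$ for the Euclidean gradient in $q_i$. The squared
gradient for the norm $\|\cdot\|$ is then
\[
\Gamma(F)=\eps^{-1}\sum_i|\partial_iF|^2.
\]
Inequalities for the ring, or for a full segment of it, refer to $\Gamma$.
Inequalities for the law of selected, well separated beads refer to the
Euclidean gradient.

\subsection{The effective action of a bridge}

The \emph{bridge} of length $n\eps$ from $x$ to $y$ is the law of
$(q_1,\dots,q_{n-1})$ with density proportional to $e^{-S}$, where $q_0=x$,
$q_n=y$ and
\[
S=\sum_{i=0}^{n-1}\Bigl[\frac{|q_{i+1}-q_i|^2}{2\eps}
+\frac\eps2\bigl(V(q_i)+V(q_{i+1})\bigr)\Bigr].
\]
Its effective action is
$H_n(x,y)=-\log\int e^{-S}\ud q_1\cdots\mathrm dq_{n-1}$, a smooth symmetric
function. If we cut a bridge or the ring at some beads, these beads have
density proportional to $\exp(-\sum H_{n_j})$, with one term for each
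segment. Given these beads, the segments are independent bridges.

Define $\kappa>0$ by $\cosh\kappa=1+\eps^2/2$, that is,
$\sinh(\kappa/2)=\eps/2$. Then
\[
0.96\,\eps\le\kappa\le\eps,\qquad
s:=\eps^{-1}\sinh\kappa=\sqrt{1+\eps^2/4}\in[1,1.12].
\]

\begin{lemma}\label{lem:bridge}
Consider a bridge with $n\eps\ge3$.
\begin{itemize}
\item[(a)] For smooth $F$ with bounded gradient,
\[
\eps^{-1}|\Cov(F,q_1)|\le\sum_{j=1}^{n-1}e^{-\kappa j}\,\E|\partial_jF|
+2G\,\E|F-\E F|.
\]
\item[(b)] We have $H_n=\Psi_n+\chi_n$, where
\[
\nabla_x^2\Psi_n,\ \nabla_y^2\Psi_n\ge I,\qquad
|\nabla_x\nabla_y\Psi_n|\le\tfrac16,\qquad
|\nabla_x\chi_n|,\ |\nabla_y\chi_n|\le2G.
\]
\item[(c)] If $n\eps\ge8$, then $|\nabla_x\nabla_yH_n|\le M$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\E_0$ and $\Psi_n$ be the expectation and the effective action of the
bridge with potential $V_0$. Let $Q_t$ be its overdamped Langevin semigroup
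for the Euclidean gradient. Let $T$ be the $(n-1)\times(n-1)$ tridiagonal
matrix with diagonal entries $2/\eps+\eps$ and off-diagonal entries
$-1/\eps$. For two Langevin trajectories with the same noise, the distances
$r_i=|q_i-q_i'|$ satisfy $\dot r\le-Tr$ componentwise, because $V_0$ is
$1$-convex. The entries of $e^{-tT}$ are nonnegative, so
$r(t)\le e^{-tT}r(0)$. Hence $|\partial_jQ_t(e\cdot q_1)|\le(e^{-tT})_{1j}$
for every unit vector $e$. Moreover
\[
(T^{-1})_{1j}=\eps a_j,\qquad
a_j=\frac{\sinh((n-j)\kappa)}{\sinh(n\kappa)}\le e^{-\kappa j}.
\]
The identity $\Cov_0(f,g)=\int_0^\infty\E_0[\partial f\cdot\partial Q_tg]\ud t$
therefore gives
\begin{equation}\label{eq:HS}
\eps^{-1}|\Cov_0(f,q_1)|\le\sum_ja_j\,\E_0|\partial_jf|.
\end{equation}
The bridge with potential $V$ has a density $\rho$ with respect to the one
with potential $V_0$, and $|\partial_j\rho|\le\eps G\rho$. Taking
$f=(F-\E F)\rho$ and using $\eps\sum_ja_j\le\eps/\kappa\le2$, we obtain (a).

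Differentiation gives
\begin{equation}\label{eq:dH}
\nabla_xH_n=\frac\eps2\nabla V(x)+\frac{x-\E q_1}\eps,\qquad
\nabla_x\nabla_yH_n=-\frac{\Cov(q_1,q_{n-1})}{\eps^2},
\end{equation}
and the same formulas hold for $\Psi_n$ with $V_0$ and $\E_0$. By
\eqref{eq:HS},
\begin{align*}
\nabla_x^2\Psi_n&=\frac\eps2\nabla^2V_0+\frac I\eps-\frac{\Cov_0(q_1,q_1)}{\eps^2}
\ge\Bigl(\frac\eps2+\frac{1-e^{-\kappa}}\eps\Bigr)I=sI,\\
|\nabla_x\nabla_y\Psi_n|&\le\frac{a_{n-1}}\eps=\frac s{\sinh(n\kappa)}
\le\frac{1.12}{\sinh2.88}<\frac16.
\end{align*}
For $\chi_n=H_n-\Psi_n$ we use $\E q_1-\E_0q_1=\Cov_0(\rho,q_1)$ and find
\[
|\nabla_x\chi_n|\le\eps G\Bigl(\frac12+\sum_{j\ge1}e^{-\kappa j}\Bigr)=sG\le2G.
\]
By symmetry in $x$ and $y$, this proves (b).

It follows from (b) and (A1) that every \emph{one-bead law}
\begin{equation}\label{eq:one}
p(z)\propto\exp\bigl(-H_n(x,z)-H_{n'}(z,y)\bigr),\qquad n\eps,\ n'\eps\ge3,
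\end{equation}
satisfies LSI$(M_*)$ with $M_*=\exp(16G^2+16G)$.

Now cut the bridge at beads $X_1,\dots,X_k$, $k\ge1$, into segments with
$n_1,\dots,n_{k+1}$ steps, each of length at least $3$. Given these beads,
$q_1$ and $q_{n-1}$ are independent. So \eqref{eq:dH} gives, for unit
vectors $e,e'$,
\begin{equation}\label{eq:mixed}
e\cdot(\nabla_x\nabla_yH_n)e'
=-\Cov\bigl(e\cdot\nabla_xH_{n_1}(x,X_1),\ e'\cdot\nabla_yH_{n_{k+1}}(X_k,y)\bigr).
\end{equation}
If $n\eps\ge8$, take $k=1$ and $n_1=\lfloor n/2\rfloor$. By (b), each of the
two functions of $X_1$ is a $\frac16$-Lipschitz function plus a function
bounded by $2G$. Since $X_1$ has a one-bead law, both variances are at most
$M$. This proves (c).
\end{proof}

\subsection{Coupling and decay of correlations}

For $\ell\ge1$, a bridge or ring of length at least $2\ell+2$ can be cut
into two or more segments with lengths in $[\ell,2\ell+2)$. We take a bridge
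from $x$ to $y$ of length at least $18$ and cut it in this way with
$\ell=8$. We call the cut beads $X=(X_1,\dots,X_k)$ its \emph{skeleton}.
They form a Markov chain started at $X_0=x$, with transition densities
\[
p_j(\xi,z)\propto\exp\bigl(-H_{n_j}(\xi,z)-H_{m_j}(z,y)\bigr),\qquad
m_j=n_{j+1}+\dots+n_{k+1}.
\]
These are one-bead laws. So is the law of $X_j$ given all other skeleton
beads. The next lemma is the key estimate of the paper.

\begin{lemma}\label{lem:key}
For smooth Lipschitz functions $u$ on $\R^d$ and $F$ on $(\R^d)^k$,
\[
|\Cov(u(X_1),F(X))|\le M\Lip(u)\sum_{j=1}^ke^{-j/M}
\bigl(\E|\nabla_jF(X)|^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume $\Lip(u)=1$ and $\E u(X_1)=0$. Write $u=u_+-u_-$ with
\[
u_\pm=\tfrac12\bigl(\sqrt{1+u^2}\pm u\bigr)
=\tfrac12e^{\pm\operatorname{arsinh}u}.
\]
The functions $\log u_\pm$ are $1$-Lipschitz. The variables $u_\pm(X_1)$
have the same mean $\bar u$, and $\bar u\le M$ by the Poincar\'e inequality
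for $X_1$. Let $X'$ be the chain with first step $u_\pm p_1(x,\cdot)/\bar u$
and later steps $p_2,\dots,p_k$. It suffices to bound $|\E F(X')-\E F(X)|$
for each choice of sign.

\emph{Step 1: coupling one transition.} Put $D=8G+1$. Suppose that
\begin{equation}\label{eq:pair}
p\propto e^{-\Phi-\chi},\quad p'\propto e^{-\Phi-\chi'},\qquad
\Phi\text{ is $2$-convex},\quad\Lip(\chi),\Lip(\chi')\le D.
\end{equation}
The function $\phi=\log(p'/p)$ is $2D$-Lipschitz, and $\int\phi\,p\le0$. By
(A3), $p$ can be coupled with $p_0\propto e^{-\Phi}$ within distance $D/2$.
Under this coupling the values of $\phi$ differ by at most $D^2$. Hence
$\int\phi\,p_0\le D^2$, and the Herbst bound for $p_0$ gives
\begin{equation}\label{eq:chi}
\int\frac{p'^2}p=\int e^{2\phi}p\le e^{2D^2}\int e^{2\phi}p_0\le e^{8D^2}.
\end{equation}
The same bound holds with $p$ and $p'$ exchanged. Now split
\[
p=\frac{pp'}{p+p'}+\frac{p^2}{p+p'},\qquad
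p'=\frac{pp'}{p+p'}+\frac{p'^2}{p+p'}.
\]
By Jensen's inequality, the common part has mass at least
$(1+\int p^2/p')^{-1}\ge\delta$, where $\delta=(1+e^{8D^2})^{-1}$. Each
remainder is $e^{-\Phi}$ times the exponential of a $3D$-Lipschitz function.
By (A3), the normalized remainders can be coupled within distance $3D$. Thus
$p$ and $p'$ have a coupling in which the two points are always within
distance $3D$ and are equal with probability at least $\delta$.

\emph{Step 2: coupling the chains.} By Lemma~\ref{lem:bridge}(b), the first
steps of $X$ and $X'$ satisfy \eqref{eq:pair}, since $4G+1\le D$. If
$|\xi-\xi'|\le3D$, then $p_j(\xi,\cdot)$ and $p_j(\xi',\cdot)$ also satisfy
\eqref{eq:pair}. To see this, take
$\Phi=\Psi_{n_j}(\xi,\cdot)+\Psi_{m_j}(\cdot,y)$ and note that
$4G+\frac16\cdot3D\le D$. We can therefore apply Step~1 at each transition
until the chains meet, and keep them together afterwards. The couplings can
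be chosen measurably by \cite[Corollary 5.22]{Vi}, applied to the remainders
with the cost $(|z-z'|-3D)_+$.

Let $\mathcal F_j$ be generated by both chains up to step $j$. Let
$\Omega_j=\{X_j\ne X_j'\}$ for $j\ge1$, and let $\Omega_0$ be the whole
space. These events decrease, and $\mathbb P(\Omega_j)\le(1-\delta)^j$.

\emph{Step 3: changing one bead at a time.} For $0\le j\le k$ put
\[
Z^j=(X_1,\dots,X_j,X'_{j+1},\dots,X'_k),
\]
so that $Z^0=X'$ and $Z^k=X$. Given $\mathcal F_j$ with $j<k$, the laws of
$Z^j$ and $X$ differ only through the transition to step $j+1$. Their
density ratio is the corresponding $p'/p$, which satisfies \eqref{eq:chi}.
Hence, for $j\le k$ and any $g$ with $g(X)\in L^2$,
\[
\E\bigl[|g(Z^j)|\bigm|\mathcal F_j\bigr]
\le e^{4D^2}\,\E\bigl[g(X)^2\bigm|\mathcal F_j\bigr]^{1/2}.
\]
Since $\Omega_j\in\mathcal F_j$, a second use of the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:hybrid}
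\E\bigl[\mathbf 1_{\Omega_j}|g(Z^j)|\bigr]
\le e^{4D^2}(1-\delta)^{j/2}\bigl(\E g(X)^2\bigr)^{1/2}.
\end{equation}
Let $g_j$ be $F$ minus its conditional mean, under the law of $X$, given all
coordinates except the $j$th. The one-bead Poincar\'e inequality gives
$\E g_j(X)^2\le M_*\E|\nabla_jF(X)|^2$. The vectors $Z^{j-1}$ and $Z^j$
differ only in coordinate $j$, and only on $\Omega_j\subset\Omega_{j-1}$.
Therefore
\[
|F(Z^{j-1})-F(Z^j)|\le\mathbf 1_{\Omega_{j-1}}|g_j(Z^{j-1})|
+\mathbf 1_{\Omega_j}|g_j(Z^j)|.
\]
We apply \eqref{eq:hybrid} and sum over $j$. The lemma follows because
$e^{4D^2}$ and $1/\delta$ are at most $M$.
\end{proof}

\begin{corollary}\label{cor:skel}
The skeleton satisfies {\rm PI}$(M)$. For $n\eps\ge18$ we have
$|\nabla_x\nabla_yH_n|\le Me^{-n\eps/M}$.
\end{corollary}

\begin{proof}
Let $\E_j$ and $\Cov_j$ be conditional on $X_1,\dots,X_j$, and put
$F_j=\E_jF$. Orthogonality of martingale increments and the Poincar\'e
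inequality for $p_j$ give $\Var F\le M_*\sum_j\E|\nabla_jF_j|^2$. We have
$F_k=F$, and for $j<k$,
\[
\nabla_jF_j=\E_j\nabla_jF-\Cov_j\bigl(F,\nabla_xH_{n_{j+1}}(X_j,X_{j+1})\bigr).
\]
By Lemma~\ref{lem:bridge}(c), the last function is $M$-Lipschitz in
$X_{j+1}$. Apply Lemma~\ref{lem:key}, for the chain started at $X_j$, to its
component along an arbitrary unit vector. With the Cauchy--Schwarz
inequality this gives
\[
|\nabla_jF_j|^2\le M\sum_{i\ge j}e^{-(i-j)/M}\,\E_j|\nabla_iF|^2.
\]
Summing over $j$ proves the first claim. For the second, apply
Lemma~\ref{lem:key} to \eqref{eq:mixed}. Both functions there are
$M$-Lipschitz, the second depends only on $X_k$, and $k+1\ge n\eps/18$.
\end{proof}

\subsection{From bridges to the ring polymer}

We next restore the beads between the cuts, with constants independent of
$\eps$.

\begin{lemma}\label{lem:two}
Cut a bridge or the ring at a nonempty family $Y$ of beads into segments of
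length at least $3$. Suppose that each segment satisfies {\rm PI}$(c_1)$ for
all endpoints, and that the law of $Y$ satisfies {\rm PI}$(c_2)$. Then the
whole measure satisfies {\rm PI}$(c_1+Cc_2(1+G^2c_1))$. The same statement
holds with {\rm LSI} in place of {\rm PI}.
\end{lemma}

\begin{proof}
Let $\bar F=\E[F\mid Y]$. For a cut bead $i$,
\[
\partial_i\bar F=\E[\partial_iF\mid Y]+\eps^{-1}\Cov(F,q_{i-1}+q_{i+1}\mid Y).
\]
Let $\Gamma_i$ be the part of $\Gamma$ that involves $i$ and the interiors
of the adjacent segments, so that $\sum_i\Gamma_i\le2\Gamma$. Let $\E_I$
integrate over the interior of a segment $I$ with all other beads fixed. The
segments are independent given $Y$, so we can apply
Lemma~\ref{lem:bridge}(a) under $\E_I$ and then average. Since
$\eps\sum_{j\ge0}e^{-2\kappa j}\le2$, we obtain
\begin{equation}\label{eq:two}
|\partial_i\bar F|\le C\,\E\Bigl[\Gamma_i(F)^{1/2}
+G\sum_{I\text{ adjacent to }i}\E_I|F-\E_IF|\Bigm|Y\Bigr].
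\end{equation}
In the Poincar\'e case, $(\E_I|F-\E_IF|)^2\le c_1\E_I\Gamma_i(F)$, and hence
\[
|\partial_i\bar F|^2\le C(1+G^2c_1)\,\E[\Gamma_i(F)\mid Y].
\]
In the log-Sobolev case, Pinsker's inequality gives
$(\E_I|F-\E_IF|)^2\le c_1\,\E_IF\;\E_I[\Gamma_i(F)/F]$. Then \eqref{eq:two}
and the Cauchy--Schwarz inequality give
\[
|\partial_i\bar F|^2/\bar F\le C(1+G^2c_1)\,\E[\Gamma_i(F)/F\mid Y].
\]
Finally, write $\Var F=\E\Var(F\mid Y)+\Var\bar F$, or the same identity for
$\Ent$. Tensorization bounds the first term with constant $c_1$. The
inequality for $Y$ and the estimates above bound the second.
\end{proof}

\begin{theorem}\label{thm:lsi}
Assume {\rm(V1)}, and let $\beta>0$ and $\omega\beta\le N<\infty$. There is
a universal constant $C_0$ such that $\mu_N$ satisfies {\rm LSI}$(c_0)$ for
the norm $\|\cdot\|$, with
\begin{equation}\label{eq:c0}
c_0=\omega^{-2}e^{C_0(1+\Theta)}.
\end{equation}
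If also $\nabla^2U^\alpha\ge-K$ with $K\ge0$, then $\mu_N$ and $\Pi$ satisfy
{\rm LSI}$(1+Kc_0)$ for the norm $|q|_\alpha^2=\langle q,(L+\alpha)q\rangle$
and its product norm, respectively.
\end{theorem}

\begin{proof}
The substitutions $\tilde q=\sqrt\omega\,q$, $\tilde\eps=\omega\eps$ and
$\tilde V(\tilde q)=V(q)/\omega$ preserve $S_N$ and $\Theta$. They give
$\tilde\omega=1$ and $\|\tilde q\|=\omega\|q\|$. So we may assume
$\omega=1$. Mollifying $V_0$ and $V_1$ preserves (V1), and the inequality
passes to the limit by dominated convergence. So we may also assume that
both are smooth.

On a bridge or ring of length $\ell$, the action with potential $V_0$ is
$1$-convex for $\|\cdot\|$, and $\eps\sum_iV_1(q_i)$ is
$G\sqrt\ell$-Lipschitz. If $\beta<18$, then $\beta G^2\le18\Theta$ and
\eqref{eq:c0} follows from (A1). Assume from now on that $\beta\ge18$, so
that $\Theta=G^2$.

By (A1), bridges of length less than $18$ satisfy PI$(M)$. By
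Corollary~\ref{cor:skel} and Lemma~\ref{lem:two}, so do bridges of every
length. By (A2), a bridge of length $\ell$ then satisfies LSI$(M(1+\ell))$.
Using Corollary~\ref{cor:skel} again, we choose $\ell_*\in[18,M]$ such that
\[
|\nabla_x\nabla_yH_n|\le\frac1{4M_*}\qquad\text{whenever }n\eps\ge\ell_*.
\]

If $\beta\ge2\ell_*+2$, cut the ring into at least two segments with lengths
in $[\ell_*,2\ell_*+2)$. Given the other cut beads, each cut bead has a
one-bead law, which satisfies LSI$(M_*)$. The norms of its mixed derivatives
with the other cut beads sum to at most $1/(2M_*)$. By (A4), the law of the
cut beads satisfies LSI$(2M_*)$.

If $\beta<2\ell_*+2$, cut the ring at one bead. Its density is proportional
to $e^{-H_N(x,x)}$. By Lemma~\ref{lem:bridge}(b), $\Psi_N(x,x)$ is
$1$-convex and $\chi_N(x,x)$ is $4G$-Lipschitz, so (A1) gives LSI$(M_*)$.

In both cases the segments have length at most $M$ and hence satisfy
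LSI$(M)$. Lemma~\ref{lem:two} now proves \eqref{eq:c0}.

For the second claim, the case $K=0$ is the Bakry--\'Emery criterion. Let
$K>0$ and $y=q+\xi/\sqrt K$, where $q\sim\mu_N$ and $\xi$ is an independent
standard Gaussian in $E_N$. The action of $q$ given $y$ has Hessian
$L+\nabla^2V+K\ge L+\alpha$. So the conditional law satisfies LSI$(1)$ for
$|\cdot|_\alpha$. By (A5),
\[
\Ent F=\E\Ent(F\mid y)+\Ent\E[F\mid y]
\le\E\Ent(F\mid y)+\frac{Kc_0}{1+Kc_0}\Ent F.
\]
Hence $\Ent F\le(1+Kc_0)\E\Ent(F\mid y)$, which proves the claim for
$\mu_N$. The velocity marginal is a standard Gaussian for $|\cdot|_\alpha$,
and tensorization gives the claim for $\Pi$.
\end{proof}

\section{Convergence of the (pmmLang) dynamics}\label{sec:conv}

In this section we assume (V1) and (V2) unless stated otherwise, and we put
\begin{equation}\label{eq:bc}
b=1+\frac\Lambda\alpha,\qquad
c_*=1+\frac\Lambda{\omega^2}\,e^{C_0(1+\Theta)}.
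\end{equation}

\subsection{Entropy estimates for finitely many beads}

Let $\omega\beta\le N<\infty$. For the inner product of $|\cdot|_\alpha$,
the gradient of $S_N$ is $f(q)=q+\cC^\alpha\nabla U^\alpha(q)$, and
$B=\sqrt{\cC^\alpha}\,w$ is a standard Brownian motion. We have
\begin{equation}\label{eq:smooth}
\|q\|\le\alpha^{-1/2}|q|_\alpha,\qquad
\bigl|\cC^\alpha\bigl(\nabla U^\alpha(q)-\nabla U^\alpha(q')\bigr)\bigr|_\alpha
\le\alpha^{-1/2}\Lambda\|q-q'\|.
\end{equation}
In particular, $f$ is $b$-Lipschitz for $|\cdot|_\alpha$. We say that
$Z=(q,v)$ is a solution \emph{with force $u$} if $u$ is adapted and
\[
\mathrm dq=v\ud t,\qquad
\mathrm dv=(-f(q)-\gamma v+u)\ud t+\sqrt{2\gamma}\ud B.
\]
We use two elementary properties of such solutions.

First, writing $\KL$ for relative entropy, we have for $t'\le t$
\begin{equation}\label{eq:cost}
\KL(\Law Z_t\mid\Pi)\le\KL(\Law Z_{t'}\mid\Pi)
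+\frac1{4\gamma}\,\E\int_{t'}^t|u_r|_\alpha^2\ud r.
\end{equation}
Indeed, condition on $Z_{t'}$ and consider the increments of
$B+(2\gamma)^{-1/2}\int u$ on $[t',t]$. By Girsanov's theorem, their mean
relative entropy with respect to Wiener measure is at most the last term
(see \cite[Proposition 1]{Le}). The chain rule, data processing under the
solution map, and the invariance of $\Pi$ then give \eqref{eq:cost}.

Second, a displacement $z\in E_N\times E_N$ can be removed in time
$t_0=b^{-1/2}\le1$. Let $k_z$ be the cubic polynomial in time with
$(k_z,\dot k_z)(0)=z$ and $(k_z,\dot k_z)(t_0)=0$. On $[0,t_0]$ it satisfies
$|k_z^{(j)}|_\alpha\le Ct_0^{-j}|z|_\alpha$ for $j=0,1,2$. If $Z$ has force
$u$, then $Z+(k_z,\dot k_z)$ has force $u+u^z$, where
\begin{equation}\label{eq:steer}
u^z=\ddot k_z+\gamma\dot k_z+f(q+k_z)-f(q),\qquad
\frac1{2\gamma}\int_0^{t_0}|u^z|_\alpha^2\ud t\le\sigma^2|z|_\alpha^2.
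\end{equation}
Here $\sigma^2=C\sqrt b\,(b+\gamma^2)/\gamma\ge1$, because
$|u^z|_\alpha\le C(b+\gamma\sqrt b)|z|_\alpha$.

The following lemma is a version of the argument of \cite{GW}. We include it
to keep track of the constants.

\begin{lemma}\label{lem:ent}
For every probability measure $\eta$,
\[
\KL(\eta P_{t_0}\mid\Pi)\le\Bigl(1-\frac1{2c_*\sigma^2}\Bigr)\KL(\eta\mid\Pi).
\]
\end{lemma}

\begin{proof}
Write $P=P_{t_0}$, and let $g$ be bounded between two positive constants.
Let $Z$ be the unforced solution from $z_0$, and let $|z|_\alpha=1$. The
process $Z+(k_{rz},\dot k_{rz})$ starts at $z_0+rz$, ends at $Z_{t_0}$ and
has force $u^{rz}$. By Girsanov's theorem,
\[
Pg(z_0+rz)=\E\Bigl[g(Z_{t_0})\exp\Bigl(
-\frac1{\sqrt{2\gamma}}\int_0^{t_0}\langle u^{rz},\mathrm dB\rangle_\alpha
-\frac1{4\gamma}\int_0^{t_0}|u^{rz}|_\alpha^2\ud t\Bigr)\Bigr].
\]
As $r\to0$, the quotient $u^{rz}/r$ is bounded and converges. Therefore
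$\partial_zPg(z_0)=\E[g(Z_{t_0})J]$, where $J$ is a stochastic integral with
quadratic variation at most $\sigma^2$. In particular
$\E e^{rJ}\le e^{r^2\sigma^2/2}$ for all real $r$. The entropy inequality
$\E[g\,rJ]\le\Ent g+\E g\,\log\E e^{rJ}$, optimized in $r$, gives
\[
\frac{|\nabla Pg|_\alpha^2}{Pg}\le2\sigma^2\bigl(P(g\log g)-Pg\log Pg\bigr),
\]
with the gradient taken for $|\cdot|_\alpha$. We integrate against $\Pi$ and
apply Theorem~\ref{thm:lsi} with $K=\Lambda$. This yields
\[
\Ent_\Pi Pg\le c_*\sigma^2(\Ent_\Pi g-\Ent_\Pi Pg).
\]
Since $c_*\sigma^2\ge1$, the operator $P$ contracts $\Ent_\Pi$ by the stated
factor. So does its adjoint in $L^2(\Pi)$, which is the conjugate of $P$ by
$v\mapsto-v$. The adjoint maps the density of $\eta$ to that of $\eta P$.
General densities follow by truncation and lower semicontinuity.
\end{proof}

\subsection{Convergence in the anharmonic case}

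We can now prove the main result, which includes the continuum limit.

\begin{theorem}\label{thm:main}
Assume {\rm(V1)} and {\rm(V2)}, and let $b,c_*$ be as in \eqref{eq:bc}. Let
$\beta>0$ and $\omega\beta\le N\le\infty$. For every probability measure
$\nu$ on $E_N\times E_N$ with finite second moment and all $t\ge0$,
\begin{equation}\label{eq:main}
\Wt(\nu P_t,\Pi)\le C_{\gamma,b}\sqrt{c_*}\;e^{-\lambda t}\,\Wt(\nu,\Pi),
\qquad\lambda=\frac\gamma{C_1c_*(b+\gamma^2)}.
\end{equation}
Here $C_1$ is universal and $C_{\gamma,b}$ depends only on $\gamma$ and $b$.
In particular, since $\Theta\le G^2/\omega^3$, the estimate holds with a
rate and a prefactor that are independent of $\beta$, $N$ and $d$.
\end{theorem}

\begin{proof}
We first take $N$ finite, and let $C_{\gamma,b}$ change from line to line.
Choose an optimal coupling $Z_0\sim\nu$, $Y_0\sim\Pi$, independent of the
noise. Put $h=Z_0-Y_0$ and $R^2=\E\|h\|^2=\Wt(\nu,\Pi)^2$. Let $Z$ solve
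\eqref{eq:pmm}, and define
\[
h_t=e^{t\mathbf A}h,\qquad
\mathbf A=\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix},\qquad
Y_t=Z_t-h_t.
\]
The eigenvalues of $\mathbf A$ have real parts less than $-\vartheta$, where
$\vartheta=\gamma/(2+2\gamma^2)$. Hence
$\|h_t\|\le C_{\gamma,b}e^{-\vartheta t}\|h\|$. Denoting position components
by a superscript $q$, we see that $Y$ is a solution with force
\[
u_t=\cC^\alpha\bigl(\nabla U^\alpha(Y_t^q)-\nabla U^\alpha(Y_t^q+h_t^q)\bigr).
\]
By \eqref{eq:smooth}, the strong norm of this force is controlled by the
weak norm of $h$:
\begin{equation}\label{eq:force}
|u_t|_\alpha\le C_{\gamma,b}\sqrt\alpha\,e^{-\vartheta t}\|h\|.
\end{equation}

Let $s_n=2nt_0$ and $\mathcal H_n=\KL(\Law Y_{s_n}\mid\Pi)$, so that
$\mathcal H_0=0$. On $[s_n,s_n+t_0]$, let $\bar Y$ be the unforced solution
that starts at $Y_{s_n}$ and uses the same noise. Lemma~\ref{lem:ent} bounds
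the relative entropy of $\bar Y_{s_n+t_0}$. By Gronwall's inequality and
\eqref{eq:force}, the displacement $z=\bar Y_{s_n+t_0}-Y_{s_n+t_0}$ satisfies
\[
|z|_\alpha\le C_{\gamma,b}\sqrt\alpha\,e^{-\vartheta s_n}\|h\|.
\]
On $[s_n+t_0,s_{n+1}]$, add to $Y$ the time shift of $(k_z,\dot k_z)$. The
resulting process is adapted, starts at $\bar Y_{s_n+t_0}$, ends at
$Y_{s_{n+1}}$ and has force $u+u^z$. From \eqref{eq:cost}, \eqref{eq:steer}
and \eqref{eq:force} we obtain
\[
\mathcal H_{n+1}\le\Bigl(1-\frac1{2c_*\sigma^2}\Bigr)\mathcal H_n
+C_{\gamma,b}\,\alpha\,e^{-2\vartheta s_n}R^2.
\]
For a sufficiently large universal $C_1$, we have
$4\lambda t_0\le1/(2c_*\sigma^2)$ and $\lambda\le\vartheta/2$. The recursion
then gives
\[
e^{2\lambda s_n}\mathcal H_n
\le C_{\gamma,b}\,\alpha R^2\sum_{j\ge0}e^{-\vartheta s_j}
\le C_{\gamma,b}\,\alpha R^2.
\]
By \eqref{eq:cost} and \eqref{eq:force}, the bound
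$\KL(\Law Y_t\mid\Pi)\le C_{\gamma,b}\,\alpha\,e^{-2\lambda t}R^2$ extends
to all $t\ge0$. Talagrand's inequality for $|\cdot|_\alpha$ and
\eqref{eq:smooth} now yield
\[
\Wt(\nu P_t,\Pi)\le\bigl(\E\|h_t\|^2\bigr)^{1/2}
+\Bigl(\frac{2c_*}\alpha\KL(\Law Y_t\mid\Pi)\Bigr)^{1/2}
\le C_{\gamma,b}\sqrt{c_*}\,e^{-\lambda t}R.
\]
The constants do not depend on $N$, so the case $N=\infty$ follows from
Appendix~\ref{app:limit}.
\end{proof}

In the harmonic case $U^\alpha=0$ the force $u$ vanishes. The proof then
gives $\Wt(\nu P_t,\Pi)\le|e^{t\mathbf A}|\,\Wt(\nu,\Pi)$, which has the
exponent found in \cite{LLZ}. In general, $\lambda$ has the same order
$\min\{\gamma,1/\gamma\}$ in the friction. Under the hypotheses of
\cite{YZ}, \eqref{eq:YZpar} gives $\Theta\le4M_1M_2\alpha^{-3/2}$, so
$\lambda$ stays bounded below while \eqref{eq:YZ} tends to zero. Some lower
bound on $N$ is needed for this, since $\mu_1$ is the classical Gibbs measure.

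The theorem also controls the bias of the thermal average. Let
$\beta\omega\ge1$ and start from zero. Put $\eta=\mathcal N(0,\cC^{\omega^2})$.
The Talagrand and log-Sobolev inequalities give
\[
\Wt(\eta,\mu_N)^2\le c_0^2\,\E_\eta\|\nabla U^{\omega^2}(q)\|^2.
\]
Since $\nabla V$ grows at most linearly, the trace bound \eqref{eq:trace}
shows that $\Wt(\delta_0,\Pi)^2/\beta$ is bounded uniformly in $\beta$ and
$N$. The function $\bar A$ is $\beta^{-1/2}\Lip(A)$-Lipschitz. Therefore
\[
\Bigl|\E\bar A(q_t)-\int\bar A\ud\mu_N\Bigr|\le C'\Lip(A)\,e^{-\lambda t},
\]
where $C'$ depends on $V,d,\alpha,\gamma$ but not on $\beta$ or $N$.

Condition (V2) can be relaxed if one asks only for convergence in $L^2(\Pi)$.

\begin{corollary}\label{cor:L2}
Assume {\rm(V1)}, $\nabla^2U^\alpha\ge-K$ with $K\ge0$, and
$\sup|\nabla^2V|/(1+|\nabla V|)<\infty$. For $\omega\beta\le N<\infty$ and
$g\in L^2(\Pi)$ with mean zero,
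\[
\|P_tg\|_{L^2(\Pi)}\le Ce^{-\lambda't}\|g\|_{L^2(\Pi)},\qquad
\lambda'=\frac\gamma{C(1+Kc_0)(1+K/\alpha+\gamma^2)}.
\]
\end{corollary}

\begin{proof}
We use \cite[Theorem 1]{CLW}. It applies to the underdamped Langevin
dynamics of a $C^2$ potential $S$ that grows at least quadratically, has
$\sup|\nabla^2S|/(1+|\nabla S|)<\infty$ and $\nabla^2S\ge-K'$, and whose
Gibbs measure satisfies PI$(1/m)$. It gives $L^2$ decay with a universal
prefactor and a rate at least $m\gamma/(C(m+K'+\gamma^2))$. We apply it to
$S_N$ in the norm $|\cdot|_\alpha$, with $K'=K/\alpha$ and $1/m=1+Kc_0$. By
(V1), $S_N$ grows at least quadratically and $|\nabla S_N|$ at least
linearly. So $\sum_i|\nabla V(q_i)|$, and hence $|\nabla^2S_N|$, is bounded
by a multiple of $1+|\nabla S_N|$. This multiple does not enter the rate.
\end{proof}

For the quartic double well $V(x)=(|x|^2-1)^2$, the parameters $\omega,G,K$
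can be chosen independently of $d$. The corollary then gives a rate that is
uniform in $\beta$, $N$ and $d$.

\subsection{Dependence on the barrier}

Define the relaxation time by
\[
T_{\rm rel}=\inf\bigl\{t>0:\ \Wt(\nu P_t,\Pi)\le\tfrac12\Wt(\nu,\Pi)
\text{ for all }\nu\bigr\}.
\]
For fixed $\alpha,\omega,\Lambda,\gamma$, Theorem~\ref{thm:main} bounds
$T_{\rm rel}$ by a constant times $e^{C\Theta}$. We now show that the
exponent has the right order on both sides of $\beta\omega=1$.

\begin{theorem}\label{thm:lower}
There are universal constants $\Lambda,c,\Theta_0>0$ with the following
property. For each $G>0$ there is a smooth potential on $\R$, satisfying
{\rm(V1)} and {\rm(V2)} with $\omega=\alpha=1$, such that
\[
T_{\rm rel}\ge e^{c\Theta}
\]
for all $\gamma,\beta>0$ and $\beta\le N\le\infty$ with
$\Theta=G^2\min\{\beta,1\}\ge\Theta_0$.
\end{theorem}

\begin{proof}
Let $a=10^{-3}$. Fix a smooth odd nondecreasing function $\varphi$ with
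$\varphi=1$ on $[a,\infty)$ and $\varphi'\ge1$ on $[-a/2,a/2]$. Put
\[
V_0(x)=\frac{x^2}2,\qquad V_1(x)=-G\int_0^x\varphi(r/G)\ud r,\qquad
\Lambda=\sup\varphi'.
\]
Let $N$ be finite, and let $\E_0$ refer to $\mathcal N(0,\cC^1)$.

We use the second Griffiths inequality \cite{Gi}, \cite[Chapter VIII]{Si} in
the following form. Consider a Gaussian density proportional to
$\exp(-\sum d_ix_i^2+\sum_{i<j}J_{ij}x_ix_j+\sum l_ix_i)$ with
$J_{ij},l_i\ge0$. Two products of functions of single coordinates have
nonnegative covariance if every factor is even or odd and is nonnegative and
nondecreasing on $[0,\infty)$. This applies to $\mathcal N(0,\cC^1)$ and to
its conditional law given $q_0=x\ge0$. The weight $\prod_ie^{-\eps V_1(q_i)}$
is such a product. So including this weight does not decrease the mean of
any other such product.

\emph{Step 1: a bead is rarely on the barrier.} Under $\E_0$, the bead $q_0$
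has a variance $1/m$, and $q_i=q_0h_i+\zeta_i$. Here $\zeta$ is a centred
Gaussian vector independent of $q_0$, with $\Var\zeta_i\le1/m$. For
$|i|\le N/2$, solving the difference equation for the covariance gives
\[
h_i=\frac{\cosh(\kappa(N/2-|i|))}{\cosh(\kappa N/2)}\in[e^{-\eps|i|},1],\qquad
m=\eps\sum_ih_i=2s\tanh\frac{\kappa N}2\le\min\{\beta,3\}.
\]
Let $I$ be the set of beads with $\eps|i|\le1/2$. Then $h_i\ge1/2$ on $I$
and $\eps|I|\ge\min\{\beta,1/2\}$. It follows that
\[
\eps\sum_{i\in I}h_i\ge\frac m{12},\qquad mG^2\ge\frac\Theta4.
\]
We take $\Theta_0$ so large that a centred Gaussian variable of variance at
most $1/m$ lies in $[-aG/2,aG/2]$ with probability at least $3/4$.

Under $\mu_N$, the bead $q_0$ has the even density
$p(x)\propto e^{-mx^2/2}\,\E_0\exp(-\eps\sum_iV_1(xh_i+\zeta_i))$. For
$x\ge0$, the Griffiths inequality gives
\begin{align*}
(\log p)'(x)&=-mx+G\eps\sum_ih_i\,\E_{\mu_N}[\varphi(q_i/G)\mid q_0=x]\\
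&\ge-mx+G\eps\sum_ih_i\,\E_0\varphi\bigl((xh_i+\zeta_i)/G\bigr)
\ge-mx+\frac{mG}{24}\,\mathbf 1_{\{x\ge4aG\}}.
\end{align*}
In the last step, every expectation is nonnegative by symmetry, and it is at
least $1/2$ when $i\in I$ and $x\ge4aG$. For $0\le x\le aG$ and
$G/50\le y\le G/25$, integration yields
\[
\log\frac{p(y)}{p(x)}\ge-\frac{my^2}2+\frac{mG}{24}(y-4aG)
\ge4\cdot10^{-4}mG^2.
\]
Consequently $\mu_N(|q_0|\le aG)\le e^{-c'\Theta}$ with $c'=10^{-4}$.

\emph{Step 2: a slow observable.} Let $F(q)=\eps\sum_i\varphi(q_i/G)$. It
has mean zero, $|F|\le\beta$, and $\Lip(F)\le\Lambda\sqrt\beta/G$ for
$\|\cdot\|$. By Step~1 and rotation invariance,
\[
\E_{\mu_N}\Gamma(F)\le\beta\Lambda^2G^{-2}e^{-c'\Theta}.
\]
Under $\E_0$, the variable $\eps\sum_iq_i$ has variance $\beta$. By Gaussian
integration by parts, its covariance with $F$ is
$\beta G^{-1}\E_0\varphi'(q_0/G)\ge\beta/(2G)$. The Griffiths and
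Cauchy--Schwarz inequalities give
\[
\Var_{\mu_N}F\ge\E_0F^2\ge\frac\beta{4G^2}.
\]
Write $F_t=F(q(t))$ along the stationary dynamics. At each time the velocity
is independent of the position and has covariance $\cC^1\le I$. So
$\E(F_t-F_0)^2\le t^2\,\E_{\mu_N}\Gamma(F)$, and therefore
\[
\E[F_0F_t]\ge\tfrac12\Var_{\mu_N}F\qquad\text{for }
t\le t_*:=e^{c'\Theta/2}/(2\Lambda).
\]

\emph{Step 3: the Wasserstein distance.} Take $\nu=(1+F/\beta)\Pi$. Then
$\KL(\nu\mid\Pi)\le\beta^{-2}\Var_{\mu_N}F$. Talagrand's inequality for
$\mu_N$ bounds $\Wt(\nu,\Pi)$ from above, and testing against $F$ bounds
$\Wt(\nu P_t,\Pi)$ from below. For $t\le t_*$ we find
\[
\Wt(\nu,\Pi)\le\frac{\sqrt{2c_0\Var_{\mu_N}F}}\beta,\qquad
\Wt(\nu P_t,\Pi)\ge\frac{\Var_{\mu_N}F}{2\beta\Lip(F)},
\]
and hence
\begin{equation}\label{eq:slow}
\Wt(\nu P_t,\Pi)\ge\frac{\Wt(\nu,\Pi)}{4\Lambda\sqrt{2c_0}}>0.
\end{equation}
The function $F$ is the restriction of a bounded continuous function on
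$E_\infty$. By Appendix~\ref{app:limit}, the variance bound and
\eqref{eq:slow} also hold for $N=\infty$.

Suppose that $P_T$ halves the distance to $\Pi$ for all initial laws, and
let $k=\lceil\log_2(8\Lambda\sqrt{2c_0})\rceil$. Iterating $k$ times and
comparing with \eqref{eq:slow}, we get $kT>t_*$. By \eqref{eq:c0},
$k\le C(1+\Theta)$. So $T\ge e^{c'\Theta/4}$ once $\Theta_0$ is large enough.
\end{proof}

\section{Conclusion}

The preconditioned mass-modified Langevin dynamics converges exponentially
in $\Wt$ for nonconvex potentials satisfying (V1) and (V2), both for
$N\ge\omega\beta$ beads and in the continuum limit. Its relaxation time
stays bounded as the temperature tends to zero. For high barriers, the
logarithm of the worst relaxation time has the order of the smaller of the
Arrhenius exponent and the tunnelling action. We have not identified the
best constant in this exponent. For unbounded Hessians we have proved the
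log-Sobolev inequality and the $L^2$ estimate of Corollary~\ref{cor:L2}, but
not the Wasserstein estimate.

\appendix

\section{Functional inequalities in finite dimensions}\label{app:facts}

All spaces here are finite dimensional Euclidean spaces.

\begin{itemize}
\item[(A1)] If $\Phi$ is $1$-convex and $\chi$ is $D$-Lipschitz, then
$p\propto e^{-\Phi-\chi}$ satisfies LSI$(e^{D^2+4D})$. Indeed, by
\cite[Theorem 1.4]{BP}, $p$ is the image of the standard Gaussian under an
$e^{D^2/2+2D}$-Lipschitz map. The case $D=0$ is the Bakry--\'Emery criterion.

\item[(A2)] If the measure $p$ in (A1) satisfies PI$(c)$, then it satisfies
LSI$(4+(1+\frac32D^2)c)$.

\item[(A3)] Let $\Phi,\chi,\chi'$ be smooth, with $\Phi$ $2$-convex and
$\chi,\chi'$ Lipschitz. The probability measures proportional to
$e^{-\Phi-\chi}$ and $e^{-\Phi-\chi'}$ have a coupling in which the distance
is almost surely at most $(\Lip(\chi)+\Lip(\chi'))/2$; see \cite{KMP}.

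\item[(A4)] Let $H$ be smooth on a product of Euclidean spaces, and let
$p\propto e^{-H}$. Suppose that the conditional law of each factor given the
others satisfies LSI$(c)$. Suppose also that
$|\nabla_i\nabla_jH|\le k_{ij}=k_{ji}$ for $i\ne j$, with
$\sum_{j\ne i}k_{ij}\le1/(2c)$ for every $i$. Then $p$ satisfies LSI$(2c)$.
This is a special case of \cite[Theorem 1]{OR}.

\item[(A5)] Both PI and LSI tensorize. If $p$ satisfies LSI$(c)$, then it
satisfies PI$(c)$, the Herbst bound $\E e^{g-\E g}\le e^{c\Lip(g)^2/2}$, and
Talagrand's inequality $\Wt(\eta,p)^2\le2c\KL(\eta\mid p)$; see \cite{BGL}.
Moreover, by \cite[proof of Theorem 3]{CCSW},
\[
\KL\bigl(\eta*\mathcal N(0,tI)\bigm|p*\mathcal N(0,tI)\bigr)
\le\frac c{c+t}\KL(\eta\mid p).
\]
\end{itemize}

We recall the standard proofs of (A2) and (A3). For (A2), let
$p_0\propto e^{-\Phi}$, and normalize $\chi$ so that $p=e^{-\chi}p_0$. Let
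$\E_pg^2=1$. Applying LSI$(1)$ for $p_0$ to $g^2e^{-\chi}$ gives
\[
\Ent_pg^2\le4\E_p|\nabla g|^2+D^2+\E_p[g^2\chi].
\]
The Herbst bound for $\pm\chi$ gives $\int e^\chi p_0\le e^{D^2}$. By the
entropy inequality, $2\E_p[g^2\chi]\le\Ent_pg^2+D^2$. So, for every $g$,
\[
\Ent_pg^2\le8\E_p|\nabla g|^2+3D^2\E_pg^2.
\]
Rothaus' inequality $\Ent g^2\le\Ent(g-\E g)^2+2\Var g$, see \cite{BGL},
now yields (A2).

For (A3), run the two overdamped Langevin dynamics from the same point with
the same noise. Their distance $r$ satisfies
$\dot r\le-2r+\Lip(\chi)+\Lip(\chi')$. Any weak limit point of the joint law
as $t\to\infty$ is the required coupling.

\section{The covariance operator and the continuum limit}\label{app:limit}

Fix $\beta$, and assume (V1) and (V2). We regard $E_N$ as the space of step
functions in $E_\infty$. We mark the $N$-bead objects with an index $N$, and
we extend $\cC_N^a$ by zero on $E_N^\perp$.

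The eigenvectors of $\cC_N^a$ are the discrete Fourier modes with
$-N/2<k\le N/2$. The corresponding eigenvalues are
\[
\bigl(a+4\eps^{-2}\sin^2(\pi k/N)\bigr)^{-1}\le\bigl(a+16k^2/\beta^2\bigr)^{-1}.
\]
For fixed $k$, the mode and its eigenvalue converge to those of
$\cC_\infty^a$. The upper bound is summable in $k$. Hence
$(\cC_N^a)^{1/2}\to(\cC_\infty^a)^{1/2}$ in Hilbert--Schmidt norm, and
\begin{equation}\label{eq:trace}
\Tr\cC_N^a\le d\Bigl(\frac1a+\frac{\pi\beta}{4\sqrt a}\Bigr)
\qquad\text{for all }N\le\infty.
\end{equation}
In particular, $\mathcal N(0,\cC_N^a)\to\mathcal N(0,\cC_\infty^a)$ in
$\Wt$. For each $r$, the means of $e^{r\|q\|}$ under these measures are
bounded uniformly in $N$.

Take $a=\omega^2$ in \eqref{eq:mu}. The functional
$q\mapsto\int_0^\beta U^{\omega^2}(q)\ud\tau$ is continuous on $E_\infty$ by
(V2). By (V1), it is bounded below by a negative multiple of $1+\|q\|$.
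Uniform integrability gives weak convergence of $\mu_N$ to $\mu_\infty$,
together with convergence of second moments. Thus $\Pi_N\to\Pi_\infty$ in
$\Wt$.

The map $q\mapsto\nabla U^\alpha(q)$ is Lipschitz on $E_\infty$ and
preserves each $E_N$. So all the equations \eqref{eq:pmm} are well posed in
$E_\infty\times E_\infty$, have uniformly Lipschitz drifts, and can be
driven by the same cylindrical process. Let $Z^N$ and $Z$ be solutions for
finite and infinite $N$, with square integrable initial data. The It\^o
isometry and Gronwall's inequality give
\[
\E\|Z_t^N-Z_t\|^2\le C'\Bigl(\E\|Z_0^N-Z_0\|^2
+\bigl\|(\cC_N^\alpha)^{1/2}-(\cC_\infty^\alpha)^{1/2}\bigr\|_{\rm HS}^2\Bigr),
\]
where $C'$ may depend on $t$ and $\E\|Z_0\|^2$ but not on $N$. Hence
$\nu_N\to\nu$ in $\Wt$ implies $\nu_NP_t^N\to\nu P_t^\infty$ in $\Wt$.
Taking for $\nu_N$ the image of $\nu$ under orthogonal projection onto
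$E_N\times E_N$, we can pass to the limit in \eqref{eq:main}. The choice
$\nu=\Pi_\infty$ also shows that $\Pi_\infty$ is invariant.

\end{document}
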